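# Learning to Route on Arbitrary Concept Graphs with Narrow Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dikkala et al. (2023) studied how a Mixture-of-Experts (MoE) router learns disjoint clusters. They asked whether a router can provably uncover concepts that overlap according to a hierarchy or a graph. We give an algorithm that does so with no assumption on how concepts co-occur and no parametric assumption on the experts.

The algorithm needs connected clusters, a linear router with a margin, and narrow experts, meaning that the active experts write to well-conditioned subspaces of the output. Their hidden units must be nondegenerate within each cluster. It runs in quasi-polynomial time when the margin and conditioning are constant, and in polynomial time when both are within an inverse polynomial of ideal.

For noisy sums of random atoms in dimension $d$, with random expert output matrices, this gives polynomial time up to a total active width of $d^{1-\varepsilon}$. The same problem is NP-hard at active width $O(d)$. It is also NP-hard with constant experts, with scalar linear labels, and without labels.

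## 1 Introduction

An MoE layer sends each input to a few of its many experts. One hopes that the router learns which concepts an input contains, so that each expert can handle one concept. Dikkala et al. (2023) support this hope for inputs that contain exactly one concept. When they formed inputs by adding two or three dictionary atoms, however, the router did not find the atoms. They close by asking for a router that provably uncovers a hierarchy, or a general graph, of overlapping concepts.

Overlap changes the problem in two ways. First, if an input contains $r$ of $k$ concepts, there can be $\binom{k}{r}$ clusters, and a training set may never contain two examples from the same one. Second, the concepts can be entirely dependent. For instance, a node of a taxonomy may be present exactly when one of its children is. We study the following questions:

- Can a router be learned efficiently for every pattern of co-occurrence?
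- Must the experts be learned along with it?
- Do labels help, or could the concepts be found from the inputs alone?

### 1.1 Our Theoretical Results

The answers turn on the experts. An expert whose last hidden layer has width $m$ writes to an $m$-dimensional subspace of the output, whatever its earlier layers compute. Our algorithm uses these subspaces to identify the concepts.

**Narrow experts reveal any concept graph.** Theorem 1 assumes connected clusters, a linear router with a margin, well-conditioned output subspaces and nondegenerate hidden units. It recovers a linear routing rule for every concept, except concepts that almost never occur or almost always coincide with another. The distribution of active sets is arbitrary. The running time is polynomial when the slack $\delta$ in the margin and conditioning assumptions is inverse polynomial, and quasi-polynomial for every constant $\delta<1$.

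**Routing can be learned before the experts.** The algorithm never predicts a label. Subject to the same assumptions, the experts may be deep networks or even pseudorandom functions. Suppose also that labels are noiseless and each concept occurs without each other concept with non-negligible probability. Then labels can be split into the outputs of the individual experts (Corollary 1).

**The width condition is nearly sharp.** Consider dictionary inputs with Gaussian atoms, small noise, Gaussian output matrices and nondegenerate hidden units. Polynomial time suffices when $rm\le d^{1-\varepsilon}$, for any polynomial number of concepts (Theorem 2). Recovery is NP-hard when $rm$ may be as large as $3d$. It is also NP-hard from the inputs alone, even for $r=3$ (Theorem 3). So, unless NP = RP, a router learned from the task can find structure that no efficient unsupervised method finds in general.

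### 1.2 Prior work

Chen et al. (2022a), Dikkala et al. (2023) and Kawata et al. (2025) analyze gradient training when each input has one latent cluster and the experts have a specified form. Candocia et al. (2026) treat Gaussian clusters with linear experts. Liao and Kyrillidis (2025) allow several active experts, with Gaussian inputs and an orthonormal teacher. Makkuva et al. (2019) decouple the problem in the opposite order from ours, finding the experts first by tensor methods.

Efficient dictionary learning relies on distributional assumptions about supports and coefficients (Barak et al., 2015; Novikov and White, 2023). Awasthi and Vijayaraghavan (2018) allow arbitrary supports, but they assume random coefficients, and their efficient algorithm needs some random supports as well. We know of no earlier efficient algorithm that allows both an arbitrary co-occurrence law and arbitrary nondegenerate experts. Appendix A credits the techniques we borrow.

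**Remark 1.** *Our problem is not dictionary learning on the labels. The assumptions allow each example to have just one nonzero hidden unit, chosen at random among those of its active experts. Such a label does not reveal the active set, even to a learner who knows the output matrices.*

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix-valued function $Q$, let $\|\nabla Q\|^2=\sum_j\|\partial_jQ\|_F^2$. Running times count arithmetic operations.

**Data.** A cluster $c$ is drawn from an arbitrary distribution over any number of clusters. It carries a set $S=S(c)\subseteq[k]$ of at most $r$ concepts, and we put $z_i=\mathbf 1[i\in S]$. Given $c$, we draw an input $x\in\mathbb R^d$ and hidden activations $h_i\in\mathbb R^{m_i}$ for $i\in S$. Typically $h_i$ is a function of $x$ that includes the gate weight, but any joint law is allowed. The label is
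$$y=y_0+\xi\in\mathbb R^D,\qquad y_0=\sum_{i\in S}U_ih_i=U_Sh_S .$$
Here $U_i\in\mathbb R^{D\times m_i}$ is the output matrix of expert $i$, and $U_S$ and $h_S$ are the concatenations over $S$. Given $(c,x,h_S)$, the noise $\xi$ has mean zero and a known covariance $\Xi$, which may be zero.

**Assumptions.** Let $n$ be a sufficiently large integer that bounds $d$, $D$ and $k$, and almost surely bounds $\|x\|$ and $\|y_0\|$. Let $\mathbb E\|\xi\|^4\le n^4$ and $0<\delta\le1-1/n$.

1. **(A1) Margin.** There are affine functions $s_1,\dots,s_k$ with coefficient vectors of norm at most $n$ such that, almost surely, $s_i(x)>0$ exactly when $i\in S$, and $s_i(x)^2\in[1-\delta,1+\delta]$.
2. **(A2) Narrow experts.** For every set $B$ of at most $2r$ concepts, the eigenvalues of $U_B^\top U_B$ lie in $[1-\delta,1+\delta]$.
3. **(A3) Connected clusters.** Every cluster satisfies the Poincaré inequality $\operatorname{Var}(f(x)\mid c)\le n\,\mathbb E[\|\nabla f(x)\|^2\mid c]$ for all polynomials $f$.
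4. **(A4) Nondegenerate hidden units.** In every cluster, $\mathbb E[h_Sh_S^\top\mid c]\succeq I/n$.

For constant $\delta$, (A1) asks that the magnitude of each score vary by at most a constant factor. Assumption (A3) holds for every log-concave cluster of polynomial diameter, after enlarging $n$ (Kannan et al., 1995).

The learner sees independent pairs $(x,y)$ and knows only $n$, $\delta$ and $\Xi$.

### 2.1 Metrics

- **Routing error.** A list of halfspaces *recovers the routing to error $\eta$* if it can be indexed as $(H_i)_{i\in\mathcal I}$, with $\mathcal I\subseteq[k]$, so that two conditions hold. First,
$$\Pr\big[\mathbf 1[x\in H_i]=z_i\text{ for all }i\in\mathcal I\big]\ge1-\eta .$$
Second, every $j\notin\mathcal I$ satisfies either $\Pr[z_j=1]\le\eta$ or $\Pr[z_j\ne z_i]\le\eta$ for some $i\in\mathcal I$.
- **Concept graph and hierarchy.** Concepts $i$ and $j$ are *adjacent* if $\Pr[z_i=z_j=1]>0$. Concept $i$ *implies* $j$ if $\Pr[z_i=1,z_j=0]=0$.

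## 3 Theoretical Results

This section gives the algorithm and the statements. The proofs are in Appendices B to D.

### 3.1 Router Learns Any Concept Graph from Narrow Experts

Put $t=\lceil60\log n/\log(1/\delta)\rceil$ and $\Lambda=n^{46}$.

**Step 1: learn the active subspace.** Consider symmetric $D\times D$ matrices $Q(x)$ whose entries are polynomials of degree at most $t(2t+1)$. Minimize an empirical, ridge-regularized version of
$$J(Q)=\mathbb E\Big[\|I-Q(x)\|_F^2+\Lambda\|Q(x)y_0\|^2+\Lambda\|\nabla Q(x)\|^2\Big].\tag{1}$$
This amounts to solving one linear system.

**Step 2: recover the routing of a sample.** Draw $N=n^4$ fresh inputs $x_1,\dots,x_N$. For nonempty $T\subseteq[N]$, let $\rho(T)$ be the number of eigenvalues of $\sum_{a\in T}Q(x_a)$ below $n^{-6}$. Use queries to $\rho$, as in Lemma 5, to find the sets $T_i$ of sampled inputs that contain concept $i$.

**Step 3: fit the router.** For each set found, use linear programming to find a halfspace separating it from the other sampled inputs.

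The middle term of (1) makes $Q(x)$ annihilate the label. The gradient term makes $Q$ nearly constant on each cluster, so $Q$ must annihilate every label that the cluster could produce. The first term stops it from annihilating anything else. Hence the kernel of $Q(x)$ should be the span of the active experts.

This can be learned without seeing any cluster twice, because the desired $Q$ is close to a single low-degree polynomial. The number $\rho(T)$ is then the total width of the experts shared by all inputs in $T$.

**Theorem 1.** *Assume (A1)–(A4). The algorithm uses $n^{O(t^2)}$ samples and time, and with probability at least $1-1/n$ it recovers the routing to error $1/n$.*

The bound is polynomial if $\delta\le n^{-\Omega(1)}$, and it is $n^{O(\log^2n)}$ for any constant $\delta<1$. It does not depend on the number of clusters. The learned router is linear and has at most $k$ rows.

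**Corollary 1.** *Assume also that $k\ge2$, that every concept occurs, and that no two concepts coincide almost surely. Assume that each value of each pair $(z_i,z_j)$ has probability either zero or more than $1/n$. With the same resources and success probability:*

*(a) All $k$ concepts are found, and the concept graph and hierarchy are recovered exactly, up to renaming.*

*(b) If no concept implies another and $\xi=0$, then on a fresh example $(x,y)$ we can compute every active output $U_ih_i$ to within $1/n$, with probability at least $1-1/n$.*

In case (b), each expert can then be trained separately on its own input-output pairs.

### 3.2 Router Learns Dictionary Inputs up to Almost Full Active Width

**Task.** Fix any distribution over sets $S\subseteq[k]$ of size at most $r$. Then draw atoms $\mu_i\in\mathbb R^d$ and matrices $U_i\in\mathbb R^{d\times m}$, all with independent $\mathcal N(0,1/d)$ entries. An example is
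$$x=\sum_{i\in S}\mu_i+\sigma_Sg,\qquad y=\sum_{i\in S}U_ih_i,\qquad g\sim\mathcal N(0,I_d).$$
These are the dictionary inputs of Dikkala et al. (2023), with an arbitrary law for $S$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $b\ge1$. Let $k\le d^b$, $\sigma_S\le d^{-\varepsilon}$ and $rm\le d^{1-\varepsilon}$. With probability $1-o(1)$ over the atoms and matrices, the following holds for every choice of hidden activations satisfying*
$$\|h_S\|\le d^b(1+\|x\|),\qquad \mathbb E[h_Sh_S^\top\mid S]\succeq d^{-b}I.\tag{2}$$
*In time $d^{O(b^3/\varepsilon^2)}$, the algorithm recovers the routing to error $d^{-b}$ with probability at least $1-d^{-b}$.*

For example, let $h_i=\psi(V_i^\top x)$, where $V_i$ is drawn like $U_i$ and $\psi$ is a leaky ReLU with slopes $\alpha\in(0,1]$ and $1$. Gaussian integration by parts gives
$$M:=\mathbb E[h_Sg^\top\mid S]=\sigma_S\operatorname{diag}(\mathbb E[\psi'\mid S])\,V_S^\top .$$
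With high probability $V_S^\top V_S\succeq I/2$ for all $S$, as in Appendix C. Bessel's inequality then gives $\mathbb E[h_Sh_S^\top\mid S]\succeq MM^\top\succeq\tfrac12\alpha^2\sigma_S^2I$. So (2) holds for a suitable $b$ whenever $\alpha\sigma_S$ is at least inverse polynomial.

### 3.3 Routing Is Hard with Scalar, Constant or Wide Experts

**Theorem 3.** *Take the inputs of Section 3.2, with $k\le d^2$, $\sigma_S=d^{-1/2}$ and an arbitrary law for $S$. Unless NP = RP, no polynomial-time algorithm recovers the routing to error $1/d$ with probability $2/3$ in any of the following settings.*

*(a) $r=3$, and the label is the scalar $\sum_{i\in S}\langle w_i,x\rangle$ for independent Gaussian vectors $w_i$. In particular, recovery without labels is hard.*

*(b) $r=3$, $m=1$, and the experts are constant: $h_i=1$.*

*(c) The width $m\le d$ is prescribed arbitrarily, (2) holds with $b=2$, and $rm\le3d$.*

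Part (a) is the label model of Dikkala et al. (2023), although their experiments did not use a worst-case law for $S$. Part (b) shows that (A4) cannot be dropped. Part (c) shows that the exponent of $d$ in the width condition of Theorem 2 cannot be improved.

## 4 Conclusion

Under (A1)–(A4), the shape of the concept graph is no obstacle to learning a router, and neither is the complexity of the experts. On dictionary inputs, the boundary between easy and hard lies where the total active width meets the output dimension, up to a factor $d^{\varepsilon}$. Fine-grained experts are already known to help efficiency and expressivity (He, 2024; Boix-Adserà and Rigollet, 2025). Our results show that they can also make routing tractable to learn.

### 4.1 Open Questions

Is polynomial time possible for constant $\delta$? Does a loss like (1) help in practice when $Q$ is a small network? Can (A4) be weakened to allow hidden units that are silent in some clusters?

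## Limitations

We analyze a purpose-built algorithm, and we prove nothing about end-to-end training of a softmax router. The exponents are far too large for direct use. Assumption (A2) requires the active width to be below the output dimension, which excludes many deployed MoE layers. The covariance of the label noise must be known. We ran no experiments.

## A Additional Related Work

The closest algorithm is that of Novikov and White (2023). They estimate the subspace spanned by the atoms of each sample and then intersect these subspaces. We take this two-stage plan from them. Their estimator assumes uniformly random supports and independent symmetric coefficients, and both of our stages work differently.

Intersections of supports also appear in the uniqueness results of Garfinkle and Hillar (2019), and in the analysis of the dictionary learning loss by Peng et al. (2026).

Finding subspaces through polynomials that annihilate the data goes back to Vidal et al. (2005). Gradient penalties are a classical way to encode cluster structure (Bousquet et al., 2003). Polynomial approximation of halfspaces with a margin is used by Klivans and Servedio (2008). Lemma 5 is a simple relative of the reconstruction of coverage functions by Chakrabarty and Huang (2012).

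Chen et al. (2022b) relate sums of unknown vectors to the recognition of line graphs of hypergraphs, and they solve the case of random hypergraphs. Theorem 3 uses the same connection.

## B Proof of Theorem 1 and Corollary 1

Let $P=P_S$ be the orthogonal projector onto the range of $U_S$, and let $\Pi=I-P$. Both depend only on the cluster. Put $J_0=\mathbb E\operatorname{rank}P$. Expanding $I-Q=(\Pi-Q)+P$ gives
$$\|I-Q\|_F^2=\|Q-\Pi\|_F^2+\operatorname{rank}P-2\operatorname{tr}(QP),\qquad|\operatorname{tr}(QP)|\le\sqrt n\,\|QP\|_F.\tag{3}$$

### B.1 Learning the active subspace

We first show that a small loss forces $Q$ to be close to $\Pi$.

**Lemma 1.** *Every polynomial matrix $Q$ satisfies*
$$\mathbb E\|Q(x)-\Pi\|_F^2\le J(Q)-J_0+6n^{-40}.$$

*Proof.* Put $A=\mathbb E\|Qy_0\|^2$, $B=\mathbb E\|\nabla Q\|^2$ and $X^2=\mathbb E\|QP\|_F^2$. Let $\bar Q=\mathbb E[Q(x)\mid c]$. Applying (A3) to each entry gives $\mathbb E\|Q-\bar Q\|_F^2\le nB$.

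By (A4) and (A2),
$$\mathbb E[y_0y_0^\top\mid c]\succeq U_SU_S^\top/n\succeq P/n^2 .$$
Since $\bar Q$ is constant on each cluster and $\|y_0\|\le n$,
$$n^{-2}\,\mathbb E\|\bar QP\|_F^2\le\mathbb E\|\bar Qy_0\|^2\le2A+2n^2\,\mathbb E\|Q-\bar Q\|_F^2\le2A+2n^3B .$$
Therefore $X^2\le2nB+2n^2(2A+2n^3B)\le6n^5(A+B)$. By (3),
$$J(Q)-J_0\ge\mathbb E\|Q-\Pi\|_F^2-2\sqrt n\,X+\frac{\Lambda X^2}{6n^5}.$$
The last two terms sum to at least $-6n^6/\Lambda=-6n^{-40}$. $\square$

Next we exhibit a low-degree matrix with small loss.

**Lemma 2.** *There is a symmetric polynomial matrix $Q^\circ$ of degree at most $t(2t+1)$ with $J(Q^\circ)\le J_0+n^{-40}$. Its coefficient vector has norm at most $R=n^{Ct^2}$, for an absolute constant $C$.*

*Proof.* Put $\tau=\delta^t\le n^{-60}$. Since $\delta\le1-1/n$ and $n$ is large, $t\le n^2$. Define the odd polynomial
$$\phi(s)=\frac{\int_0^s(1-v^2)^t\,dv}{\int_0^1(1-v^2)^t\,dv}.$$
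The denominator is at least $\int_0^1(1-v)^t\,dv=1/(t+1)$. If $|s^2-1|\le\delta$, the integrand has magnitude at most $\tau$ between $|s|$ and $1$. So both $|\phi(s)-\operatorname{sign}s|$ and $|\phi'(s)|$ are at most $(t+1)\tau$.

Let $\zeta_i(x)=(1+\phi(s_i(x)))/2$. By (A1), almost surely
$$|\zeta_i-z_i|\le n^2\tau,\qquad\|\nabla\zeta_i\|\le n^3\tau .$$
Now put
$$G(x)=\sum_{i=1}^k\zeta_i(x)U_iU_i^\top,\qquad Q^\circ(x)=(I-G(x))^t .$$
The degree bound is immediate. The coefficient bound holds because the $\ell_1$ norm of coefficients is submultiplicative, and is $n^{O(t)}$ for each entry of $G$.

By (A2), $\|U_iU_i^\top\|\le2$. Hence $\|G-U_SU_S^\top\|\le2n^3\tau$ and $\|\partial_jG\|\le2n^4\tau$. The matrix $I-U_SU_S^\top$ is the identity on the range of $\Pi$, and has norm at most $\delta$ on the range of $P$. It follows that
$$\|(I-U_SU_S^\top)^t-\Pi\|\le\tau,\qquad\|I-G\|^j\le(1+2n^3\tau)^t\le2\quad(0\le j\le t).$$
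Telescoping gives $\|Q^\circ-\Pi\|\le\tau+4n^5\tau$. The product rule gives $\|\partial_jQ^\circ\|\le4n^6\tau$. Since $d,D\le n$, both $\|Q^\circ-\Pi\|_F$ and $\|\nabla Q^\circ\|$ are at most $\theta=n^{-50}$.

Finally, $\Pi y_0=0$ and $\Pi P=0$. So (3) gives
$$J(Q^\circ)-J_0\le\theta^2+2\sqrt n\,\theta+\Lambda(n^2+1)\theta^2\le n^{-40}.\qquad\square$$

**Lemma 3.** *With $n^{O(t^2)}$ samples and time, and with probability at least $1-n^{-2}$, Step 1 finds $\hat Q$ such that $\mathbb E\|\hat Q(x)-\Pi\|_F^2\le n^{-38}$.*

*Proof.* Identify $Q$ with its coefficient vector $q$, which has dimension $n^{O(t^2)}$. The observable quantity $\|Qy\|^2-\operatorname{tr}(Q\Xi Q)$ has the same expectation as $\|Qy_0\|^2$. Substitute it in (1) and let $\hat J$ be the sample average.

Then $\hat J$ is a quadratic function of $q$. Its coefficients are unbiased estimates of those of $J$, with per-sample variance $n^{O(t^2)}$. Put $\gamma=n^{-40}/(1+R^2)$. By Chebyshev's inequality and a union bound, $n^{O(t^2)}$ samples ensure, with probability at least $1-n^{-2}$, that
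$$|\hat J(q)-J(q)|\le\gamma(1+\|q\|^2)\quad\text{for all }q .$$
The quadratic $\hat J(q)+2\gamma\|q\|^2$ is then at least $\gamma\|q\|^2-\gamma$, so it is strictly convex. Let $\hat q$ be its minimizer, found by solving a linear system. With $q^\circ$ from Lemma 2,
$$J(\hat q)\le\hat J(\hat q)+2\gamma\|\hat q\|^2+\gamma\le\hat J(q^\circ)+2\gamma R^2+\gamma\le J(q^\circ)+3n^{-40}.$$
Lemmas 1 and 2 bound the error by $10n^{-40}\le n^{-38}$. $\square$

### B.2 From subspaces to concepts

Let $S_a$ be the active set of $x_a$, with projectors $P_a$ and $\Pi_a$. Put $T_i=\{a\in[N]:i\in S_a\}$.

**Lemma 4.** *Let $T\subseteq[N]$ be nonempty and let $F=\bigcap_{a\in T}S_a$. The kernel of $K_T=\sum_{a\in T}\Pi_a$ is the range of $U_F$. All other eigenvalues of $K_T$ are at least $2n^{-6}$.*

*Proof.* The range of $U_F$ clearly lies in the kernel. Let $v$ be a unit vector orthogonal to this range, and put $e^2=v^\top K_Tv=\sum_{a\in T}\|\Pi_av\|^2$.

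Write $P_av=\sum_iU_iw_i^a$, where $w_i^a=0$ for $i\notin S_a$. Fix $a_0\in T$. For each $a\in T$, the vector $w^a-w^{a_0}$ involves at most $2r$ concepts, and $\|P_av-P_{a_0}v\|\le2e$. So (A2) gives $\|w^a-w^{a_0}\|\le2\sqrt n\,e$.

Every $i\in S_{a_0}\setminus F$ is missing from some $S_a$ with $a\in T$. Hence
$$\sum_{i\in S_{a_0}\setminus F}\|w_i^{a_0}\|^2\le\sum_{a\in T}\|w^a-w^{a_0}\|^2\le4nNe^2 .$$
The distance from $v$ to the range of $U_F$ is $1$, so
$$1\le\|\Pi_{a_0}v\|+\Big\|\sum_{i\in S_{a_0}\setminus F}U_iw_i^{a_0}\Big\|\le e+2\sqrt{2nN}\,e\le4\sqrt{nN}\,e .$$
Thus $e^2\ge1/(16n^5)\ge2n^{-6}$. $\square$

By Lemma 3 and Markov's inequality, all $N$ inputs satisfy $\|\hat Q(x_a)-\Pi_a\|\le n^{-16}$, except with probability $n^4n^{32}n^{-38}=n^{-2}$. On this event,
$$\Big\|\sum_{a\in T}\hat Q(x_a)-K_T\Big\|\le n^{-12}\quad\text{for all }T\text{ simultaneously}.\tag{4}$$
By (A2), $U_F$ has full column rank. Weyl's inequality and Lemma 4 therefore give the exact formula
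$$\rho(T)=\sum_{i:\,T\subseteq T_i}m_i .\tag{5}$$

**Lemma 5.** *Given (5), the distinct nonempty sets among $T_1,\dots,T_k$ can be found with $O(kN)$ queries to $\rho$.*

*Proof.* Define the weight of a set $T$ as $\sum_{i:T_i=T}m_i$. We keep a list of the sets found so far, with their weights. Let $\rho'(T)$ be $\rho(T)$ minus the weights of the listed sets that contain $T$. By (5), this is the total weight of the unlisted sets $T_i$ that contain $T$.

If $\rho'(\{a\})=0$ for all $a$, the list is complete. Otherwise start from a singleton $T$ with $\rho'(T)>0$. Go through $[N]$ once, adding an element to $T$ whenever $\rho'$ stays positive.

Enlarging a set cannot increase $\rho'$, so the final $T$ is maximal subject to $\rho'(T)>0$. Some unlisted $T_i$ contains $T$, and by maximality every such $T_i$ equals $T$. Add $T$ to the list with weight $\rho'(T)$. This happens at most $k$ times. $\square$

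*Proof of Theorem 1.* Let $\mathcal I$ contain one concept for each distinct nonempty set $T_i$. For $i\in\mathcal I$, Step 3 seeks an affine function that is at least $1$ on the inputs in $T_i$ and at most $-1$ on the other sampled inputs. A multiple of $s_i$ is feasible. Let $H_i$ be the set where the solution is positive.

Symmetric differences of halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. By Blumer et al. (1989), $O(n^2d\log n)\le N$ samples therefore ensure the following with probability at least $1-n^{-2}$: any two halfspaces that agree on the sample disagree with probability at most $n^{-2}$. Here the empty set and $\mathbb R^d$ count as halfspaces.

By (A1), each $z_j$ is almost surely the indicator of a halfspace. So each $H_i$ has error at most $n^{-2}$, and all are correct together with probability at least $1-1/n$. If $j\notin\mathcal I$, then $T_j$ is empty or equals some $T_i$ with $i\in\mathcal I$. The same bound then applies to $\Pr[z_j=1]$ or to $\Pr[z_j\ne z_i]$.

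The total failure probability is at most $3n^{-2}$. Steps 2 and 3 take polynomial time beyond evaluating $\hat Q$. $\square$

*Proof of Corollary 1.* Except with probability $4n^2e^{-n^3}$, every possible value of every pair $(z_i,z_j)$ appears among the $N$ inputs. The sets $T_i$ are then distinct and nonempty. Concepts $i$ and $j$ are adjacent exactly when $T_i\cap T_j\ne\emptyset$, and $i$ implies $j$ exactly when $T_i\subseteq T_j$. This proves (a).

For (b), we have $\bigcap_{a\in T_i}S_a=\{i\}$. Let $\hat P_i$ project onto the eigenvectors of $\sum_{a\in T_i}\hat Q(x_a)$ with eigenvalues below $n^{-6}$. By Lemma 4, (4) and the sin-theta theorem of Davis and Kahan (1970),
$$\|\hat P_i-P_{\{i\}}\|\le\frac{n^{-12}}{2n^{-6}-n^{-12}}\le n^{-6}.$$

On a fresh example the router finds $S$ with probability at least $1-1/n$. Choose $\hat v_i$ in the range of $\hat P_i$, for $i\in S$, to minimize $\|y-\sum_i\hat v_i\|$.

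By (A2), vectors $u_i$ in the ranges of the $U_i$ satisfy $\|\sum_{i\in S}u_i\|^2\ge\sum_i\|u_i\|^2/(2n)$. For the estimated ranges, the same bound therefore holds with $4n$ in place of $2n$. The true outputs $v_i=U_ih_i$ have $\sum_i\|v_i\|^2\le2n^3$, so $\|y-\sum_i\hat P_iv_i\|\le2n^{-4}$.

The sum $\sum_i\hat v_i$ is the orthogonal projection of $y$ onto a space containing $\sum_i\hat P_iv_i$. Hence these two sums differ by at most $2n^{-4}$, and each $\|\hat v_i-\hat P_iv_i\|$ is at most $4n^{-7/2}$. This gives $\|\hat v_i-v_i\|\le1/n$. $\square$

## C Proof of Theorem 2

We take the clusters to be the sets $S$. We verify (A1)–(A4), with $n=\lceil d^{b+2}\rceil$ and $\delta=d^{-\varepsilon/4}$, for a distribution very close to the true one. Put $u=d^{-\varepsilon/3}$. Call a quantity *negligible* if it is at most $\exp(-d^{\Omega(\varepsilon)})$.

**Narrow experts.** Consider a $d\times p$ matrix with independent $\mathcal N(0,1/d)$ entries, where $p\le d$. Its singular values lie within $\sqrt{p/d}+u$ of $1$, except with probability $2e^{-du^2/2}$ (Davidson and Szarek, 2001). There are at most $(k+1)^{2r}$ sets of at most $2r$ concepts, and $r\log k=o(du^2)$. So (A2) fails with negligible probability.

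**Margin.** Except with negligible probability, $|\|\mu_i\|^2-1|\le u$ for all $i$. Call $S$ *good* if
$$\Big|\Big\langle\mu_i,\sum_{j\in S\setminus\{i\}}\mu_j\Big\rangle\Big|\le u\quad\text{for every }i\in[k].$$
Given $\mu_i$, this inner product is a centered Gaussian with variance at most $\|\mu_i\|^2d^{-\varepsilon}$. So each fixed $S$ is bad with negligible probability. The law of $S$ was fixed before the atoms were drawn. By Markov's inequality, the bad sets have negligible total mass with probability $1-o(1)$. Fix such atoms.

The convex set
$$\mathcal K=\{g:\ \|g\|\le d,\ \ d^{-\varepsilon}|\langle\mu_i,g\rangle|\le u\text{ for all }i\}$$
has all but negligible Gaussian measure. Condition the data on $S$ being good and on $g\in\mathcal K$. Then $s_i(x)=2\langle\mu_i,x\rangle-1$ is within $6u$ of $2z_i-1$, which gives (A1). Also $\|x\|\le3d$, and so $\|y\|\le n$ by (2) and (A2).

**Connected clusters.** A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality with constant $1$ (Brascamp and Lieb, 1976). Since $\sigma_S\le1$, (A3) follows.

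**Nondegenerate hidden units.** By the growth bound in (2) and Cauchy–Schwarz, the event $g\notin\mathcal K$ contributes negligibly to $\mathbb E[h_Sh_S^\top\mid S]$. After conditioning, this matrix is still at least $\tfrac12d^{-b}I$. This gives (A4).

Theorem 1 now applies to the conditioned distribution, with $t=O(b/\varepsilon)$. The two distributions are at negligible total variation distance, and the algorithm uses only $d^{O(b^3/\varepsilon^2)}$ samples. So on the true distribution its failure probability and routing error are each at most $1/n$ plus a negligible term. This is below $d^{-b}$. $\square$

## D Proof of Theorem 3

Hliněný and Kratochvíl (1997) proved that the following problem is NP-complete: can the edges of a given graph be partitioned into cliques so that each vertex lies in at most three of them? We reduce from this problem, sampling Gaussians to polynomially many bits as usual.

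Given a graph on $M$ vertices, let $\Gamma$ be its adjacency matrix plus $3I$, and put $d=100M$.

**The hidden instance.** Suppose that a partition exists. Create one concept for each of its cliques, all of which we take to have at least two vertices. Let $S_a$ consist of the cliques containing vertex $a$, padded with concepts private to $a$ so that $|S_a|=3$. Then $|S_a\cap S_{a'}|=\Gamma_{aa'}$. Let $S$ be uniform over $S_1,\dots,S_M$. Add unused concepts so that $k=d^2$.

**Sampling without the partition.** If the $g_i$ are independent standard Gaussians, then
$$\Big(\sum_{i\in S_a}g_i\Big)_{a\in[M]}\sim\mathcal N(0,\Gamma).$$
We reject if $\Gamma$ is not positive semidefinite. Otherwise we can sample this vector from the graph alone. Doing so independently in each coordinate, and scaling, produces the cluster centers $\sum_{i\in S_a}\mu_i$ with the correct joint law.

The same method produces the vectors $\sum_{i\in S_a}w_i$ needed in (a) and the labels $\sum_{i\in S_a}U_i$ needed in (b). So in both settings we can generate examples from the hidden instance.

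For (c), put $r=\max(3,\lceil2d/m\rceil)$, so that $2d\le rm\le3d$. Add $r-3$ concepts to every $S_a$. This shifts all centers by one independent Gaussian vector, which we can sample.

By the bound of Davidson and Szarek, with probability $1-o(1)$ every $U_{S_a}$ has $d$ singular values in $[1/3,3]$. Let $\omega\in\{\pm1\}^d$ and $\omega'\in\{\pm1\}^{rm}$ be fresh uniform sign vectors. With $U_S^+$ the pseudoinverse, define
$$h_S=U_S^+\omega+(I-U_S^+U_S)\,\omega' .$$
Then $\|h_S\|=O(\sqrt d)$ and $\mathbb E[h_Sh_S^\top\mid S]\succeq I/9$, so (2) holds. The label is $y=\omega$, which we can sample directly.

**Reading off the partition.** Run the supposed learner for its polynomial time bound. Evaluate its halfspaces on one fresh input from each cluster, so that each halfspace selects a set of vertices. Accept if the distinct selected sets of size at least two form a valid clique partition with each vertex in at most three cliques.

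If no partition exists, we never accept. Suppose that one exists and the learner succeeds. All $M$ fresh inputs are then routed correctly, except with probability at most $M/d=1/100$. Each cluster has mass $1/M>1/d$. So every concept that occurs is either recovered or occurs in exactly the same clusters as a recovered concept.

The selected sets of size at least two are therefore the cliques of the partition. In (c) the concepts added to every $S_a$ also contribute the full vertex set, which we discard before checking. This is harmless, because we may assume that the graph is not complete.

We thus accept with probability at least $2/3-1/100-o(1)$, which exceeds $1/2$ for large $M$. This gives NP = RP. $\square$
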